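# Vector Scheduling on Non-identical Machines in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri and Khanna showed that scheduling $d$-dimensional jobs on identical machines has a polynomial time approximation scheme for every fixed $d$. We determine what happens when each job may run only on a given subset of the machines. Unless P = NP, the best polynomial time approximation ratio for large fixed $d$ is then $\Theta(\sqrt{\ln d})$. The best previous ratio was $O(\ln d/\ln\ln d)$, and we know of no previous lower bound for fixed $d$ that grows with $d$.

The algorithm extends to unrelated machines. If the vectors that each job has on its machines form at most $w$ chains in the coordinatewise order, its ratio is $O(w+\sqrt{w\ln d})$. We also show that for every $w$ the integrality gap of the configuration LP equals $\min\{\sqrt{w\ln d},\ \ln d/\ln\ln d\}$ up to a factor $O(\ln\ln d)$. For unbounded $w$ the approximation threshold itself remains open.

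**Keywords:** Vector scheduling, restricted assignment, unrelated machines, configuration LP, approximation algorithms, hardness of approximation.

## 1 Introduction

In vector scheduling each job needs some amount of each of $d$ resources, and the jobs must be placed on machines so that no resource of any machine is heavily loaded. Chekuri and Khanna [7] found two very different regimes for identical machines. When $d$ is part of the input, no constant ratio is possible unless NP = ZPP. When $d$ is fixed, there is a polynomial time approximation scheme (PTAS). The second regime is the relevant one for the parallel database systems that motivated their work, since a machine has only a few kinds of resources.

In such systems the machines are seldom interchangeable. A task may have to run where its data is stored, and machines differ in speed and capacity. For $d=1$ this costs little: even unrelated machines admit a 2-approximation [15]. Thus a constant ratio is possible with a fixed number of resources on identical machines, and also with one resource on arbitrary machines. Is there an absolute constant ratio when both features are present? If not, does fixing $d$ help at all? The best known ratio, $O(\ln d/\ln\ln d)$ [10], makes no use of $d$ being fixed.

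We show that no absolute constant is possible unless P = NP. Fixing $d$ does help for a broad class of instances, which includes arbitrary placement constraints, arbitrary job-dependent speeds, and any bounded number of machine types. For this class the threshold is $\Theta(\sqrt{\ln d})$.

### 1.1 Problem Definitions

We write $p^k$ for coordinate $k$ of a vector $p$, and we compare vectors coordinatewise.

**Definition 1.1 (Unrelated Vector Scheduling (UVS))** *There are $n$ jobs and $m$ machines. Job $j$ has a nonempty set $E_j$ of eligible machines and a rational vector $p_{ij}\in[0,\infty)^d$ for each $i\in E_j$. The height of a set $C$ of jobs on machine $i$ is $\|\sum_{j\in C}p_{ij}\|_\infty$. A schedule assigns each job to an eligible machine, and its height is the largest height of any machine. The goal is a schedule of minimum height.*

Two special cases will be used. In *restricted assignment*, $p_{ij}=p_j$ for all $i\in E_j$. In the *capacity model*, all machines are eligible for all jobs, and $p_{ij}^k=p_j^k/c_i^k$ for a positive capacity vector $c_i$.

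**Definition 1.2 (Heterogeneity)** *The heterogeneity of an instance is the least $w$ such that, for each job $j$, the vectors $p_{ij}$ with $i\in E_j$ can be partitioned into at most $w$ chains.*

The vectors of different jobs need not be comparable. Restricted assignment has $w=1$. So does any instance with $p_{ij}=\alpha_{ij}p_j$ for arbitrary scalars $\alpha_{ij}\ge0$; for $d=1$ this is the whole unrelated machines problem. If loads are in addition measured against capacity vectors of $w$ different types, the heterogeneity is at most $w$.

**Definition 1.3 (Configuration LP)** *For a target $T$, a configuration of machine $i$ is a set of jobs that are eligible on $i$ and have height at most $T$ there. The LP asks for a probability distribution over the configurations of each machine such that the configurations containing any given job have total probability at least 1. We write $T^*$ for the least feasible target. The integrality gap is the supremum of $\mathrm{OPT}/T^*$.*

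### 1.2 Related Work and Our Results

**Algorithms:** The PTAS of [7] was made faster in [3]. It was extended in [6, 13] to a constant number of machine types, where machines of one type are fully interchangeable. That condition excludes general placement constraints. For UVS, Harris and Srinivasan [10] round the natural assignment LP within $O(\ln d/\ln\ln d)$. We know of no asymptotically better bound even for restricted assignment. Online versions are studied in [11, 12].

We give an $O(w+\sqrt{w\ln d})$-approximation (Theorem 1). It runs in deterministic polynomial time for fixed $d$ and $w$. Sampling configurations and then treating the leftover jobs by a weaker method is the idea behind the Round and Approx framework for bin packing [2]. The configuration LP has also been rounded with the local lemma for the Santa Claus problem [4, 9]. Our main observation is that the chain condition makes a heavy set of leftover jobs much less likely than a single leftover job.

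**Hardness:** Restricted assignment is NP-hard to approximate below $3/2$ when $d=1$ [15]. For identical machines Sandeep [20] proves a $(\ln d)^{1-\epsilon}$ lower bound, assuming that NP has no zero-error quasi-polynomial time algorithms. That bound necessarily has $d$ growing with the input.

We show that for every large fixed $d$, restricted assignment with 0-1 vectors is NP-hard to approximate within $(1-o(1))\sqrt{\ln d}$ (Theorem 2). The same factor holds in the capacity model (Corollary 1). The reduction draws on set cover constructions [8], including their bounded degree [21] and small intersection [14] versions. Sandeep [20] earlier embedded such set systems in fixed dimension to prove hardness for vector bin packing.

**Integrality Gaps:** It is natural to hope that the chain condition is an artifact of our analysis. We show that it is not. For every $w$, the better of Theorem 1 and the bound of [10] is within $O(\ln\ln d)$ of the integrality gap (Theorem 3 and Corollary 2). The proof applies Nash's theorem [18] to a game defined by the schedule. It then uses an inequality in the spirit of reverse hypercontractivity [17], which we prove directly.

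| Machines | Algorithm | NP-hardness | Configuration LP gap |
|---|---|---|---|
| Identical | PTAS [7] | exact solution | not studied here |
| Restricted assignment, or any fixed $w$ | $O(\sqrt{\ln d})$ (this paper) | $\Omega(\sqrt{\ln d})$ (this paper) | $O(\sqrt{\ln d})$ (this paper) |
| Unrelated | $O(\ln d/\ln\ln d)$ [10] | $\Omega(\sqrt{\ln d})$ (this paper) | $\Omega(\ln d/(\ln\ln d)^2)$ (this paper) |

Table 1: Bounds for large fixed $d$.

### 1.3 Organization

Section 2 gives the algorithm and Section 3 the hardness results. Section 4 constructs the integrality gaps.

## 2 An Algorithm for Bounded Heterogeneity

Throughout this section $d\ge2$. The heterogeneity $w$ can be computed in polynomial time by bipartite matching.

### 2.1 Tools

We use the following Chernoff bounds and the following form of the local lemma.

**Proposition 1** *Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\Pr[X\ge\lambda]\le2^{-\lambda}$ for $\lambda\ge6\mu$, and $\Pr[X\le\mu/2]\le e^{-\mu/8}$.*

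**Proposition 2 (Moser and Tardos [16])** *Consider polynomially many efficiently checkable bad events, determined by independent, efficiently samplable variables. Suppose each event has probability at most $q$ and shares variables with at most $\Delta$ others, where $2eq(\Delta+1)\le1$. Then an outcome avoiding all of them can be found in expected polynomial time. It can be found in deterministic polynomial time if $\Delta$, the domain sizes, and the number of variables per event are bounded by constants.*

The next lemma is a standard variant of the Beck–Fiala theorem [5].

**Lemma 2.1** *Let $z$ be a nonnegative vector whose entries are partitioned into groups, each of sum 1. Let $A$ be a nonnegative matrix with column sums at most $\Delta$. In polynomial time we can find a 0-1 vector $z'$ with the same group sums and $\|Az'-Az\|_\infty\le2\Delta$.*

**Proof.** Suppose $F>0$ entries are currently fractional. At most $F/2$ groups contain a fractional entry. Call a row heavy if its entries in the fractional columns sum to more than $2\Delta$. Fewer than $F/2$ rows are heavy. Hence some nonzero direction, supported on the fractional entries, preserves all group sums and all heavy rows. Move in this direction until another entry reaches 0 or 1, and repeat. A row keeps its value while it is heavy, and changes by at most $2\Delta$ in total afterwards. □

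### 2.2 Preprocessing

Let $P=\max_j\min_{i\in E_j}\|p_{ij}\|_\infty$, which we may assume is positive. Then $P\le T^*\le nP$. We try the targets $T=P,2P,4P,\dots$ and stop at the first for which the LP below is feasible. By Lemma 2.2 this happens at some $T\le2T^*$. For a given target, scale so that $T=1$ and discard all pairs with $\|p_{ij}\|_\infty>1$.

**Large and small pairs:** Call $(i,j)$ *small* if $\|p_{ij}\|_\infty\le1/d$, and *large* otherwise. For a large pair, let $\hat p_{ij}$ be $p_{ij}$ with each coordinate rounded down to a multiple of $1/d^2$. A *pattern* of machine $i$ is a set $C$ of jobs, all large on $i$, with $\|\sum_{j\in C}\hat p_{ij}\|_\infty\le1$.

Each $\hat p_{ij}$ has a coordinate of value at least $1/d$, so a pattern has at most $d^2$ jobs. Its true height is therefore at most 2.

Our LP has a variable $y_{iC}\ge0$ for each pattern and a variable $x_{ij}\ge0$ for each small pair:

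$$\sum_C y_{iC}=1\quad\text{and}\quad\sum_j x_{ij}\,p_{ij}^k\le1\qquad\text{for all } i,k,$$

$$\sum_i x_{ij}+\sum_i\sum_{C\ni j}y_{iC}\ge1\qquad\text{for all } j.$$

**Lemma 2.2** *This LP is feasible if $T^*\le1$. It can be solved in time $d^{O(d)}$ times a polynomial in the input size.*

**Proof.** Take a solution of the configuration LP. The large jobs of each configuration form a pattern, which inherits the probability of the configuration. For a small pair, let $x_{ij}$ be the probability that the configuration of $i$ contains $j$. This is a feasible solution.

The patterns of a machine correspond to the source–sink paths of an acyclic graph. A node records how many jobs have been considered and the sum of the rounded vectors chosen so far. There are $O(n(d^2+1)^d)$ nodes. We replace the distribution over patterns by a unit flow in this graph, solve the resulting explicit LP, and decompose the flows into paths. □

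**Slots:** Put
$$D=2d^2,\qquad S=6wD.$$
Each machine is given $S$ *slots*, and each slot will hold one pattern of that machine.

**Lemma 2.3** *From a solution of the LP we can schedule some of the jobs with height at most 4, and fill the slots with patterns of the remaining jobs, so that the following holds. Each remaining job $j$ lies in exactly $2D$ slots, of which $D$ are called* low *for $j$ and $D$ are called* high *for $j$. If machine $i$ has a low slot for $j$ and machine $i'$ has a high slot for $j$, then $p_{ij}\le p_{i'j}$.*

**Proof.** First consider the jobs with $\sum_i x_{ij}\ge1/2$. Normalizing their $x$-values gives a fractional assignment of height at most 2. Apply Lemma 2.1 with a group for each such job and a row for each pair $(i,k)$. The column sums are $\|p_{ij}\|_1\le1$, so the resulting height is at most 4.

Each remaining job is covered to extent at least $1/2$ by $y$. Give each slot of machine $i$ a copy of the distribution $y_i$. Apply Lemma 2.1 with a group for each slot and a row for each remaining job. The column sums are at most $d^2$. Hence each remaining job $j$ lies in at least $S/2-2d^2\ge2wD$ of the chosen patterns.

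By the definition of $w$, the vectors of $j$ on some $2D$ of these slots form a chain, with repetitions allowed. Find such slots by a longest chain computation. Call the lower half low and the upper half high, and remove $j$ from all other slots. Finally remove the jobs already scheduled from all slots. □

### 2.3 Rounding

From now on we consider only the remaining jobs.

**Overview of the Algorithm:**

1. Each job picks one of its low slots at random. The machine of that slot is the *home* of the job.
2. Each machine draws $t$ of its slots, independently and uniformly. A drawn slot *captures* the jobs for which it is high.
3. A captured job goes to the machine of a slot that captured it. Every other job goes to its home.

We control Steps 1 and 2 separately with Proposition 2. The slots of one machine contain at most $b=Sd^2$ jobs. Set
$$\Lambda=72w+\lceil\log_2(b^2Dd)\rceil=O(w+\ln d),\qquad t=\lceil\sqrt{20w\Lambda}\,\rceil.$$
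The condition of Proposition 2 holds for $q=2^{-\Lambda}$ and $\Delta=b^2Dd$.

**Lemma 2.4** *The homes can be chosen so that, for each machine $i$, the set $J_i$ of jobs with home $i$ has height at most $\Lambda$ on $i$.*

**Proof.** Fix $i$ and $k$. Each slot has height at most 2, and a job picks a given low slot with probability $1/D$. So $\sum_{j\in J_i}p_{ij}^k$ is a sum of independent $[0,1]$-valued variables with mean at most $2S/D=12w$. It exceeds $\Lambda$ with probability at most $2^{-\Lambda}$.

This event depends on the choices of at most $b$ jobs, and each of those choices affects at most $Dd$ such events. Proposition 2 applies. □

Fix these homes. The next lemma is the main step.

**Lemma 2.5** *Fix $i$ and $k$, and let $U$ be the set of jobs of $J_i$ that are not captured in Step 2. Then*
$$\Pr\Big[\sum_{j\in U}p_{ij}^k\ge2t\Big]\le e^{-\Lambda}.$$

**Proof.** Give job $j\in J_i$ the weight $p_{ij}^k/2$. The total weight is at most $\Lambda$.

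A single slot captures weight at most 1. Indeed, suppose it belongs to machine $i'$. Each job $j\in J_i$ that it captures has a low slot on $i$ and a high slot on $i'$, so $p_{ij}^k\le p_{i'j}^k$. The slot has height at most 2 on $i'$.

Reveal the $mt$ draws one at a time in a fixed order. Let $X_r\in[0,1]$ be the weight captured for the first time by draw $r$, and let $\mu_r$ be its expectation given the earlier draws. Put $\gamma=1-1/e$. Since $e^{-x}\le1-\gamma x$ on $[0,1]$, the conditional expectation of $e^{-X_r}$ is at most $e^{-\gamma\mu_r}$. Therefore
$$\mathbf E\Big[\exp\Big(\gamma\sum_r\mu_r-\sum_rX_r\Big)\Big]\le1.\tag{1}$$

Consider an outcome in which $U$ has weight at least $t$. A job $j\in U$ is still uncaptured before every draw. Suppose draw $r$ is made by a machine that has $a$ high slots for $j$. Then $j$ contributes $a/S$ times its weight to $\mu_r$. Each machine draws $t$ times and $j$ has $D$ high slots in all, so
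$$\sum_r\mu_r\ \ge\ \frac{tD}{S}\cdot t=\frac{t^2}{6w}.$$
Also $\sum_rX_r\le\Lambda$ and $\gamma/6>1/10$. On this outcome the exponent in (1) is at least $t^2/(10w)-\Lambda\ge\Lambda$. Markov's inequality completes the proof. □

**Theorem 1** *For an instance of UVS with heterogeneity $w$, a schedule of height $O(w+\sqrt{w\ln d})\cdot T^*$ can be found in expected time $d^{O(d)}$ times a polynomial in the input size. For fixed $d$ and $w$ it can be found in deterministic polynomial time.*

**Proof.** The event in Lemma 2.5 depends only on the draws of machines that hold a high slot for a job of $J_i$. There are at most $bD$ such machines. The draws of one machine affect at most $bd$ events, since its slots contain at most $b$ jobs and each job has one home. By Proposition 2 we can find draws for which none of these events occurs.

A machine then receives height at most 4 from Lemma 2.3, at most $2t$ from its $t$ drawn slots, and at most $2t$ from the uncaptured jobs whose home it is. The total is $4t+4=O(w+\sqrt{w\ln d})$, in units of a target that is at most $2T^*$. □

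## 3 Inapproximability Results

We show that Theorem 1 is optimal up to a constant factor for every fixed $w$, unless P = NP.

**Theorem 2** *For every integer $h\ge2$ there is a dimension $d_h$, with $\ln d_h\le h^2+O(h\ln h)$, such that the following is NP-hard. Given a restricted assignment instance with vectors in $\{0,1\}^{d_h}$, distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge h$. Consequently, for large fixed $d$, restricted assignment is NP-hard to approximate within $(1-o(1))\sqrt{\ln d}$.*

### 3.1 Sparse Families of Clauses

The lemma of this subsection is used again in Section 4.

A *literal* is a pair (machine, label), and a *clause* is a nonempty sequence of literals. A family of clauses is *linear* if no clause mentions a machine twice and any two clauses have at most one machine in common. A *listing* gives each machine a list of at most $h$ labels. It *misses* a clause if there is no literal $(M,\sigma)$ of the clause with $\sigma$ in the list of $M$.

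Fix integers $Q\ge2$ and $s\ge1$ and a real $\rho\in(0,1)$. Put
$$R=\lceil16hQ\ln(Q+1)/\rho\rceil,\qquad L=6sRQ,\qquad N=8Rs^4(1+R+QL).$$
There are at most $Q$ labels, all clauses have at most $s$ literals, and the machines come in disjoint *pools* of size $N$.

A *clause distribution* involves at most $Q$ pools. It first draws a sequence of pairs (pool, label) in an arbitrary way. It then replaces each pool in the sequence by an independent, uniformly random machine of that pool.

**Lemma 3.1** *Let $\mathcal C_0$ be a linear family in which each machine occurs at most $L$ times. For every clause distribution there is a family $\mathcal C$ of at most $RN$ of its outcomes such that:*

*(a) $\mathcal C_0$ and $\mathcal C$ together form a linear family;*

*(b) each machine occurs in at most $6sR$ clauses of $\mathcal C$;*

*(c) every listing that misses a random clause with probability at least $\rho$ misses some clause of $\mathcal C$.*

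**Proof.** Draw $RN$ independent samples. At most $QN$ machines are involved, and they have at most $(Q+1)^{hQN}$ listings. A fixed listing as in (c) misses at most $\rho RN/2$ samples with probability at most $e^{-\rho RN/8}\le(Q+1)^{-2hQN}$. So with probability at least $3/4$, every such listing misses more than $\rho RN/2\ge N$ samples.

Now delete every sample that

1. mentions a machine twice, or
2. shares two machines with another sample or with a clause of $\mathcal C_0$, or
3. has a machine that occurs in at least $6sR$ other samples.

The remaining samples satisfy (a) and (b).

A sample repeats a machine with probability at most $s^2/N$. It contains a given pair of distinct machines with probability at most $s^2/N^2$. At most $RN+QNL$ other samples and old clauses meet the pools involved, and each contains at most $s^2$ pairs. So rule 1 or 2 applies to a given sample with probability at most $(1+R+QL)s^4/N=1/(8R)$.

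A given machine occurs in a sample with probability at most $s/N$. By Proposition 1, rule 3 applies to a given sample with probability at most $s2^{-6sR}\le1/(8R)$.

The expected number of deletions is thus at most $N/4$. With probability at least $3/4$ there are fewer than $N$. If this event and the event of the first paragraph both occur, (c) holds. □

### 3.2 Restricted Assignment

A Label Cover instance is a bipartite graph $(U,V,E)$ without isolated vertices, with a surjection $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling $\ell$ gives labels in $\Sigma$ to $U$ and labels in $\Gamma$ to $V$. It satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The PCP theorem [1] and parallel repetition [19], applied to formulas with bounded occurrences as in [8], give the following.

**Proposition 3** *For each $\delta\in(0,1/2)$ there is an integer $Q\le\delta^{-O(1)}$ such that the following is NP-hard. Given a Label Cover instance in which $|\Sigma|$, $|\Gamma|$ and all degrees are at most $Q$, distinguish the case that some labeling satisfies all edges from the case that none satisfies more than a $\delta$ fraction.*

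Take $\delta=1/h^2$, $s=Q^2$ and $\rho=e^{-h-2}$. Then $L=e^hh^{O(1)}$.

**The clauses:** Create a pool for each $u\in U$. For $v\in V$, define a clause distribution as follows. Independently for each $\beta\in\Gamma$, pick a uniformly random edge $e=(u,v)$ at $v$. For each $\sigma\in\pi_e^{-1}(\beta)$, add a literal $(M,\sigma)$, where $M$ is a fresh random machine of pool $u$.

Apply Lemma 3.1 to the vertices $v$ one after another, with $\mathcal C_0$ the clauses chosen so far, to obtain families $\mathcal C_v$. Each pool is involved for at most $Q$ vertices, so no machine ever occurs in more than $L$ clauses. For fixed $h$, each $\mathcal C_v$ can be found by exhaustive search over a constant number of candidates. The construction therefore takes deterministic polynomial time.

**Lemma 3.2** *If some labeling satisfies all edges, then some listing with one label per machine misses no clause. If no labeling satisfies more than a $1/h^2$ fraction, then every listing misses some clause.*

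**Proof.** In the first case give the label $\ell(u)$ to all machines of pool $u$. In a clause of $\mathcal C_v$, let $(u,v)$ be the edge picked for $\beta=\ell(v)$. The clause contains a literal $(M,\ell(u))$ with $M$ in pool $u$.

For the second statement, suppose that a listing misses no clause. Let $q_u(\sigma)$ be the fraction of machines in pool $u$ that list $\sigma$. Define
$$r_v(\beta)=\mathop{\mathbf E}_{e=(u,v)}\ \sum_{\sigma\in\pi_e^{-1}(\beta)}q_u(\sigma),$$
where $e$ is a random edge at $v$. We have $\sum_\sigma q_u(\sigma)\le h$, and hence $\sum_\beta r_v(\beta)\le h$.

In a random clause for $v$, the literals added for $\beta$ include a listed one with probability at most $r_v(\beta)$. These events are independent for different $\beta$. If $r_v(\beta)\le1/h$ for all $\beta$, then the inequality $1-r\ge e^{-r/(1-r)}$ shows that the clause is missed with probability at least
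$$\prod_\beta\big(1-r_v(\beta)\big)\ge e^{-h^2/(h-1)}\ge\rho.$$
This contradicts Lemma 3.1(c). So each $v$ has a label $\beta_v$ with $r_v(\beta_v)>1/h$.

Give $v$ the label $\beta_v$. Give $u$ a random label that equals $\sigma$ with probability at least $q_u(\sigma)/h$. At each $v$, the expected fraction of satisfied edges is at least $r_v(\beta_v)/h>1/h^2$. Hence some labeling satisfies more than a $1/h^2$ fraction of all edges. □

**The vectors:** Each clause becomes a job, eligible on the machines that it mentions. Call two machines adjacent if they occur in a common clause. Each machine has fewer than $Ls$ neighbors. We can therefore color the machines greedily with $(Ls)^2$ colors so that distinct machines within distance two have different colors.

At each machine $M$, number the clauses that mention $M$ by distinct elements of $\{1,\dots,L\}$. For an $h$-subset $I$ of $\{1,\dots,L\}$, call $(M,I)$ *active* if all numbers in $I$ are in use at $M$ and the corresponding $h$ clauses have pairwise different labels at $M$.

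There is one coordinate $(\chi,I)$ for each color $\chi$ and each $h$-subset $I$. For each active pair $(M,I)$, its $h$ jobs get the entry 1 in coordinate $(\text{color of }M,\ I)$. All other entries are 0. The dimension is
$$d_h=(Ls)^2\binom Lh\le s^2L^{h+2}=e^{h^2+O(h\ln h)}.$$

**Proof of Theorem 2.** Suppose that all edges can be satisfied, and take the listing from Lemma 3.2. Assign each job to the machine of one of its listed literals.

Consider the load of a machine $M'$ in coordinate $(\chi,I)$. A job that contributes to it belongs to an active pair $(M,I)$, where $M$ has color $\chi$ and is equal or adjacent to $M'$. By the coloring there is at most one such $M$. If $M=M'$, all jobs on $M'$ have the same label there, so at most one of them contributes. If $M\ne M'$, at most one clause mentions both machines. Hence $\mathrm{OPT}\le1$.

Conversely, suppose that a schedule has height less than $h$. Let each machine list the labels that its assigned jobs have at that machine. Every list has fewer than $h$ labels, since $h$ jobs with different labels would form an active pair and give load $h$. This listing misses no clause. By Lemma 3.2, some labeling satisfies more than a $1/h^2$ fraction of the edges.

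For the last statement of the theorem, take the largest $h$ with $d_h\le d$ and pad the vectors with zeros. □

### 3.3 The Capacity Model

Placement constraints of bounded degree can be simulated by a few additional resources.

**Corollary 1** *For large fixed $d$, vector scheduling in the capacity model is NP-hard to approximate within $(1-o(1))\sqrt{\ln d}$.*

**Proof.** Take the instance above, with capacity 1 in all its coordinates. Number the machines $1,\dots,m$ and put $Z=hn$. Add a pair of coordinates for each color $\chi$, with the following entries.

- A machine $i$ of color $\chi$ has capacities $(nZ^i,\ nZ^{m+1-i})$. Every other machine has capacities $(nZ^{m+1},\ nZ^{m+1})$.
- A job that is eligible on a machine $i$ of color $\chi$ has demands $(Z^i,\ Z^{m+1-i})$. Such a machine is unique. Every other job has demands $(Z^{m+1},\ 0)$.

Now make all machines eligible for all jobs. On a formerly eligible machine, a job adds at most $1/n$ to each new coordinate. On any other machine it adds at least $Z/n=h$ to one of the two coordinates of that machine's color. So the two cases of Theorem 2 are preserved. The dimension grows by $2(Ls)^2$, and all numbers have polynomial length. □

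## 4 The Integrality Gap

Lemma 2.5 works because jobs that conflict at their home cannot all be captured by one slot. Without the chain condition, jobs may conflict on one machine and yet share configurations on the others. We now exploit this.

**Theorem 3** *For all integers $h\ge2$ and $1\le w\le h$ there is an instance of UVS with heterogeneity at most $w$, $T^*\le1$, $\mathrm{OPT}\ge h$, and $\ln d=O(h^2\ln^2h/w)$.*

### 4.1 The Instance

Put $s=\lceil2h/w\rceil$ and $K=sw$, so that $2h\le K\le3h$. Take a single pool and $K$ labels, and let a random clause consist of $s$ independent uniform literals. Any listing misses this clause with probability at least $2^{-s}$.

Apply Lemma 3.1 with $Q=K$, $\rho=2^{-s}$ and $\mathcal C_0$ empty. We obtain a linear family $\mathcal C$ such that every listing misses some clause of $\mathcal C$. Its size $A$ satisfies
$$\ln A\le\ln(RN)=O(h/w+\ln h).$$

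The machines form $w$ *classes*, each a copy of the pool. The jobs are the tuples $x=(x_1,\dots,x_w)\in\mathcal C^w$. In class $\tau$, job $x$ is eligible on the $s$ machines of the clause $x_\tau$. Thus each job has $K$ eligible machines.

Call a sequence of $h$ clauses *conflicting* if they all mention some machine and have pairwise different labels there. A *test* of class $\tau$ is a sequence of $h$ jobs whose $\tau$th components are conflicting.

We will choose a collection of tests, and each of them becomes a coordinate. In the coordinate of a test of class $\tau$, each job of the test has entry 1 on its eligible machines of class $\tau$. All other entries are 0. The vector of a job depends only on the class of the machine, so the heterogeneity is at most $w$.

**Lemma 4.1** *For every collection of tests, $T^*\le1$.*

**Proof.** For a machine $M$ of class $\tau$ and a label $\sigma$, consider the set of jobs $x$ such that $x_\tau$ contains the literal $(M,\sigma)$. At most one clause of a conflicting sequence contains this literal. If $M$ is the common machine of the sequence, this is because the labels differ. Otherwise it follows from linearity. So the set has height at most 1 on $M$.

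Give each of these $K$ sets of $M$ probability $1/K$. Each job has $K$ literals in all, so it is covered to extent 1. □

A test *catches* a schedule if all its jobs are on one machine of its class. Such a schedule has height at least $h$. We need a small collection of tests that catches every schedule. We first show that every schedule is caught by a large product set of tests, where largeness is measured by a distribution that depends on the schedule.

**Lemma 4.2** *For every schedule there are a class $\tau$, a machine $M$ of that class, a conflicting sequence $C_1,\dots,C_h$, and a product distribution $y$ on the other $w-1$ components, with the following property. For each $c$, the job with $\tau$th component $C_c$ and other components drawn from $y$ is assigned to $M$ with probability at least $1/K$.*

**Proof.** Consider a game with $w$ players. Player $\tau$ chooses $x_\tau\in\mathcal C$, and pays 1 if the schedule assigns the job $x$ to class $\tau$. By Nash's theorem [18], every finite game has an equilibrium in independent mixed strategies. Fix such an equilibrium.

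The payments always sum to 1, so some player $\tau$ pays at least $1/w$ in expectation. Let $y$ be the product of the strategies of the other players. Player $\tau$ cannot gain by deviating, so every pure choice $C\in\mathcal C$ costs at least $1/w$ against $y$. The clause $C$ has $s$ machines. One of them, say $M(C)$, therefore receives the job with probability at least $1/(sw)=1/K$.

Let each machine $M$ list the labels at $M$ of the clauses $C$ with $M(C)=M$. These lists miss no clause of $\mathcal C$, so one of them has more than $h$ labels. Take that machine, and $h$ of its clauses with different labels. □

### 4.2 Hitting Product Sets

There are too many distributions $y$ to provide tests for each one separately. Guessing $h$ independent samples from $y$ is also too expensive. We show that it suffices to guess two samples in each component and to recombine them, with a little noise.

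Define a distribution $\mu$ on $\mathcal C^h$ as follows. Draw $z,z'\in\mathcal C$ independently and uniformly. Then draw $\xi_1,\dots,\xi_h$ independently. Each $\xi_c$ is a uniform element of $\mathcal C$ with probability $1/h$. Otherwise it is $z$ or $z'$, with equal probability.

Put
$$B=\ln(1+hA),\qquad\epsilon=\frac1{8+4B}.$$
For a distribution $y$ and a function $g\ge0$, write $\|g\|_y=(\mathbf E_y[g^\epsilon])^{1/\epsilon}$.

**Lemma 4.3** *For every distribution $y$ on $\mathcal C$ and all functions $g_1,\dots,g_h:\mathcal C\to[0,\infty)$,*
$$\mathop{\mathbf E}_{\xi\sim\mu}\ \prod_{c=1}^hg_c(\xi_c)\ \ge\ \frac1{4A^2}\prod_{c=1}^h\|g_c\|_y.$$

**Proof.** We may assume that no $g_c$ is identically zero, and scale so that each has maximum 1. Let $\tilde g_c=g_c+1/(hA)$. Given $z$ and $z'$, the expectation of $g_c(\xi_c)$ is at least
$$\Big(1-\frac1h\Big)\frac{g_c(z)+g_c(z')}2+\frac1{hA}\ \ge\ \Big(1-\frac1h\Big)\frac{\tilde g_c(z)+\tilde g_c(z')}2.$$
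Each pair $(z,z')$ has probability $A^{-2}\ge A^{-2}y(z)y(z')$, and $(1-1/h)^h\ge1/4$. By Jensen's inequality, the left side of the lemma is therefore at least
$$\frac1{4A^2}\exp\Big(\sum_c\ \mathop{\mathbf E}_{z,z'\sim y}\ln\frac{\tilde g_c(z)+\tilde g_c(z')}2\Big).$$
Since $\tilde g_c\ge g_c$, it is enough to show that the $c$th term of the sum is at least $\ln\|\tilde g_c\|_y$.

For independent $z,z'\sim y$, let $Y=\ln\tilde g_c(z)$ and $W=Y-\ln\tilde g_c(z')$. The variable $W$ is symmetric, and $|W|\le B$. The term in question equals $\mathbf E Y+\mathbf E\ln\cosh(W/2)$.

For $a\ge0$ we have $\tanh a\ge a/(1+a)$, and integration gives $\ln\cosh a\ge a^2/(2+2a)$. So the term is at least $\mathbf EY+\epsilon\,\mathbf EW^2$. On the other hand,
$$\ln\|\tilde g_c\|_y-\mathbf EY=\frac1\epsilon\ln\mathbf Ee^{\epsilon(Y-\mathbf EY)}\le\frac1\epsilon\ln\mathbf Ee^{\epsilon W}=\frac1\epsilon\ln\mathbf E\cosh(\epsilon W)\le\epsilon\,\mathbf EW^2.$$
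The first inequality is Jensen's, applied to $z'$. The second uses $\epsilon B\le1$ and $\cosh a\le1+a^2$ for $|a|\le1$. □

**Lemma 4.4** *Generate $x^1,\dots,x^h\in\mathcal C^r$ by drawing each column $(x^1_l,\dots,x^h_l)$ independently from $\mu$. For every product distribution $y=y_1\times\dots\times y_r$ and all functions $g_c:\mathcal C^r\to[0,\infty)$,*
$$\mathbf E\prod_{c=1}^hg_c(x^c)\ \ge\ (4A^2)^{-r}\prod_{c=1}^h\|g_c\|_y.$$

**Proof.** We use induction on $r$, the case $r=0$ being trivial. Condition on the first $r-1$ columns and apply Lemma 4.3 to the last one. At the cost of a factor $4A^2$, this replaces each $g_c$ by the function $G_c(x)=\|g_c(x,\cdot)\|_{y_r}$ on $\mathcal C^{r-1}$. Since $\|G_c\|_{y_1\times\dots\times y_{r-1}}=\|g_c\|_y$, the induction hypothesis finishes the proof. □

**Proof of Theorem 3.** Generate a random test as follows. Choose a class $\tau$ and a conflicting sequence uniformly, and use the sequence as the $\tau$th components of the $h$ jobs. Draw each of the other $w-1$ columns independently from $\mu$.

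Fix a schedule and apply Lemma 4.2. With probability at least $1/(wA^h)$ we choose the class and the sequence given by that lemma. Let $g_c$ be the function of the other components that indicates whether the job with $\tau$th component $C_c$ is assigned to $M$. Then $\|g_c\|_y\ge K^{-1/\epsilon}$. By Lemma 4.4, the test catches the schedule with probability at least
$$\theta=\frac1{wA^h}\,(4A^2)^{-w}K^{-h/\epsilon}.$$

There are $K^{A^w}$ schedules. Draw $d=\lceil KA^w/\theta\rceil$ independent tests. The probability that some schedule escapes all of them is at most $K^{A^w}e^{-\theta d}<1$. So some collection of $d$ tests gives $\mathrm{OPT}\ge h$, while $T^*\le1$ by Lemma 4.1.

Finally, $w\le h$ and $K\le3h$ give
$$\ln d=O\big(h\ln h\cdot\ln(hA)\big)=O\big(h\ln h\cdot(h/w+\ln h)\big)=O(h^2\ln^2h/w).\qquad\square$$

**Corollary 2** *Let $G=\min\{\sqrt{w\ln d},\ \ln d/\ln\ln d\}$. For all large $d$ and all $w\ge1$, the integrality gap of the configuration LP on instances of heterogeneity at most $w$ lies between $\Omega(G/\ln\ln d)$ and $O(G)$.*

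**Proof.** For $w\le\ln d$, Theorem 1 gives the upper bound $O(\sqrt{w\ln d})$. For any $w$, a solution of the configuration LP yields a fractional assignment of height at most $T^*$ that uses only pairs with $\|p_{ij}\|_\infty\le T^*$. Harris and Srinivasan [10] round any such assignment to height $O(\ln d/\ln\ln d)\cdot T^*$. Together these give $O(G)$.

For the lower bound, let $X=c\ln d/(\ln\ln d)^2$ for a small constant $c>0$. Put $w'=\min\{w,\lfloor X\rfloor\}$ and $h=\lfloor\sqrt{w'X}\rfloor$, so that $w'\le h\le\ln d$. Theorem 3 gives an instance with gap at least $h=\Omega(G/\ln\ln d)$. The logarithm of its dimension is $O(X(\ln\ln d)^2)$, which is at most $\ln d$ when $c$ is small enough. Pad the vectors with zeros. □

## 5 Conclusions

For large fixed $d$, placement constraints change vector scheduling from a problem with a PTAS into one whose approximation threshold is $\Theta(\sqrt{\ln d})$, unless P = NP. Arbitrary speeds and any bounded number of machine types change this threshold by only a constant factor. We have not determined the leading constant.

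We have also not settled the case of arbitrary unrelated machines. There the threshold lies between $(1-o(1))\sqrt{\ln d}$ and $O(\ln d/\ln\ln d)$. By Corollary 2, an algorithm analyzed against the configuration LP can improve the upper bound by at most a factor $O(\ln\ln d)$. Our gap instances have size bounded in terms of $d$, so they do not give hardness for fixed $d$. Turning them into an NP-hardness result is the main question left open.
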